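\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{parskip}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\UU{\mathbb{U}}
\def\dd{{\rm d}}
\def\II{{\rm I}}
\def\eps{\varepsilon}
\def\vt{\vartheta}
\def\op{{\rm op}}

\begin{document}
\title{Hidden Markov Model With Two Small Noises:\\
A Short Proof of Asymptotic Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Kutoyants' theorem on a partially observed linear
Gaussian system with small noises of different intensities: the MLE and the
Bayes estimator are consistent, asymptotically normal and asymptotically
efficient, and all their moments converge. The centered log-likelihood is a
double Wiener integral built from an explicit kernel. A deterministic estimate
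of this kernel yields an expansion valid on the whole parameter set, and the
properties of both estimators are read off path by path. No large deviation
inequality and no general theorem of estimation theory is used. The only
requirement on the intensities is that their ratio tends to infinity.
\end{abstract}

\noindent MSC 2020 Classification: 62M05, 62F12, 62M20.

\noindent {\sl Key words}: \textsl{Hidden Gaussian process, Kalman--Bucy
filter, small noise, double Wiener integral, convergence of moments.}

\section{Introduction}

Let the observed process $X^T=(X_t,0\le t\le T)$ and the hidden process $Y^T$
satisfy
\begin{align}
\label{X}
\dd X_t&=f(\vt,t)Y_t\,\dd t+\eps\sigma(t)\,\dd W_t,\qquad X_0=0,\\
\label{Y}
\dd Y_t&=a(\vt,t)Y_t\,\dd t+\psi_\eps b(\vt,t)\,\dd V_t,\qquad Y_0=0.
\end{align}
The Wiener processes $W,V$ are independent and the functions $f,a,b,\sigma$ are
given. The parameter $\vt$ lies in a bounded interval $\Theta=(\alpha,\beta)$
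and is to be estimated as $\eps\to0$. Put
$m(\vt,t)=\Ex_\vt(Y_t\,|\,X_r,r\le t)$. With respect to the law of the noise in
\eqref{X}, the likelihood is (\cite{LS01}, Chapter 7)
\begin{align}
\label{L}
L(\vt,X^T)=\exp\left\{\int_0^T\frac{f(\vt,t)m(\vt,t)}{\eps^2\sigma(t)^2}\,\dd X_t
-\int_0^T\frac{f(\vt,t)^2m(\vt,t)^2}{2\eps^2\sigma(t)^2}\,\dd t\right\}.
\end{align}
We use its version that is continuous on $[\alpha,\beta]$; the proof of Lemma
\ref{L3} shows that there is one. The maximum likelihood estimator (MLE)
$\hat\vt_\eps$ is any measurable maximizer of this version. Given a continuous
positive prior density $\pi$ on $\Theta$, the Bayes estimator (BE) is the
posterior mean
\begin{align*}
\tilde\vt_\eps=\frac{\int_\Theta\vt\,\pi(\vt)L(\vt,X^T)\,\dd\vt}
{\int_\Theta\pi(\vt)L(\vt,X^T)\,\dd\vt}.
\end{align*}

Equal intensities $\psi_\eps=\eps$, with a nonzero initial state, are treated in
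\cite{Kut94}, Chapter 6, and the errors there are of order $\eps$. For
$\psi_\eps=1$ the order is $\sqrt\eps$ \cite{Kut19}. In \cite{Kut20}, Theorem 1,
Kutoyants showed that for $\psi_\eps=\eps^\delta$, $0<\delta<\frac13$, both
estimators are asymptotically normal and efficient, with errors of order
$\sqrt{\eps/\psi_\eps}$. A stronger state noise thus helps the statistician.

His proof has seven lemmas and takes two more from \cite{Kut19}. It expands the
filter and its derivative at each fixed time in terms of asymptotically
independent Gaussian variables, and then averages the squares of these variables
over time. This leads to local asymptotic normality, a Hellinger estimate and a
large deviation estimate, after which the general theorems of Ibragimov and
Khasminskii \cite{IH81} apply. Recent work on partially observed linear systems,
such as \cite{GG26}, also relies on these theorems.

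Here we prove the same theorem directly. With $n=\psi_\eps/\eps$, the
log-likelihood ratio between $\vt_0+u/\sqrt n$ and the true value $\vt_0$ is
shown to be
\begin{align*}
u\Delta_\eps-H_\eps(u)+R_\eps(u),\qquad
|R_\eps(u)|\le\rho_\eps(1+|u|)^{3/2},
\end{align*}
for \emph{all} admissible $u$. The function $H_\eps$ is deterministic and of
order $u^2$, the variable $\Delta_\eps$ is asymptotically normal, and the single
variable $\rho_\eps$ tends to zero with all its moments. Since $\frac32<2$, this
one formula gives both the limit law and the moments of the estimators.

Several ingredients have a history. Working with the normalized likelihood ratio
is the idea of \cite{IH81}. The description of equivalent Gaussian measures by
double Wiener integrals and Volterra kernels goes back to Shepp \cite{Sh66} and
Hitsuda \cite{Hi68}. Dominating the random part of a criterion by a small
parabola plus one random variable is a device of Kim and Pollard \cite{KP90},
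and Spokoiny \cite{Sp12} encloses a log-likelihood between two parabolas.
Closest to our last step is Yoshida's theory \cite{Yo11}, \cite{Yo21}, in which
moment bounds, usually obtained from Sobolev's inequality, yield a polynomial
large deviation inequality. No result of these works is needed below. Apart from
textbook analysis and probability, we use only formula \eqref{L}, the
Kalman--Bucy equations and the innovation theorem.

\section{Main result}

A prime denotes the derivative in $t$ and a dot the derivative in $\vt$.
Arguments are omitted when they are clear. The filter $m$ and its mean square
error $\gamma\ge0$ start from zero and solve the Kalman--Bucy equations
(\cite{LS01}, Theorem 10.1)
\begin{align*}
\dd m=am\,\dd t+\frac{\gamma f}{\eps^2\sigma^2}\,(\dd X_t-fm\,\dd t),\qquad
\gamma'=2a\gamma-\frac{\gamma^2f^2}{\eps^2\sigma^2}+\psi_\eps^2b^2 .
\end{align*}
It pays to measure everything in units of the observation noise. Set
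\begin{gather*}
n=\frac{\psi_\eps}{\eps},\qquad s=\frac{fb}{\sigma},\qquad
c=a+\frac{f'}{f}-\frac{\sigma'}{\sigma},\\
\dd\xi_t=\frac{\dd X_t}{\eps\sigma},\qquad
\mu=\frac{fm}{\eps\sigma},\qquad
k=\frac{\gamma f^2}{\eps\psi_\eps\sigma^2}.
\end{gather*}
Then $\ln L=\int_0^T\mu\,\dd\xi_t-\frac12\int_0^T\mu^2\,\dd t$, and
\begin{align}
\label{KB}
\dd\mu=c\mu\,\dd t+nk\,(\dd\xi_t-\mu\,\dd t),\qquad
k'=2ck+n(s^2-k^2),
\end{align}
with zero initial values. If $\vt_0$ is the true value, then
$\bar W_t=\xi_t-\int_0^t\mu(\vt_0,r)\,\dd r$ is a Wiener process in the
filtration of $X$ (the innovation theorem, \cite{LS01}, Theorem 7.12).

{\it Conditions} ${\cal A}$.
\begin{description}
\item[${\cal A}_1$.] {\it The functions $a,f,b,\sigma$ and the derivatives
$f',b',\sigma',\dot a,\dot f,\dot b,\dot f',\dot b'$ are continuous and bounded
on $\Theta\times[0,T]$.}
\item[${\cal A}_2$.] {\it The functions $|f|,|b|,|\sigma|$ have a positive lower
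bound.}
\item[${\cal A}_3$.] {\it $n=\psi_\eps/\eps\to\infty$ as $\eps\to0$.}
\end{description}
The signs of $f,b,\sigma$ do not affect the law of $X^T$, so we take them
positive. The limiting Fisher information and contrast function are
\begin{align*}
\II(\vt)=\int_0^T\frac{\dot s(\vt,t)^2}{2s(\vt,t)}\,\dd t,\qquad
G(\vt,\vt_0)=\int_0^T\frac{\left(s(\vt,t)-s(\vt_0,t)\right)^2}{4s(\vt,t)}\,\dd t .
\end{align*}

{\it Conditions} ${\cal B}$.
\begin{description}
\item[${\cal B}_1$.] $\inf_{\vt\in\Theta}\II(\vt)>0$.
\item[${\cal B}_2$.] $\inf_{|\vt-\vt_0|>\nu}G(\vt,\vt_0)>0$ {\it whenever
$\vt_0\in\Theta$ and $\nu>0$.}
\end{description}

The functions $\II,G$ and conditions ${\cal B}$ are those of \cite{Kut20}, where
they are written in terms of $S=fb=\sigma s$. Boundedness over $\Theta$ is used
tacitly in that paper, whose constants do not depend on $\vt$, and we have made
it explicit. Otherwise conditions ${\cal A}$ ask for less: we need neither $a'$,
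nor second derivatives in $\vt$, nor $\psi_\eps=\eps^\delta$ with
$0<\delta<\frac13$.

Efficiency refers to the H\'ajek--Le Cam bound, which will be obtained along the
way: every estimator $\bar\vt_\eps$ satisfies, at every $\vt_0\in\Theta$,
\begin{align}
\label{HL}
\lim_{\nu\to0}\liminf_{\eps\to0}\sup_{|\vt-\vt_0|\le\nu}
\frac{\psi_\eps}{\eps}\,\Ex_\vt|\bar\vt_\eps-\vt|^2\ge\II(\vt_0)^{-1}.
\end{align}
An estimator is \emph{asymptotically efficient} if for all $\vt_0$ this holds
with equality and with $\lim$ in place of $\liminf$.

\begin{theorem}
\label{T1}
Let conditions ${\cal A}$ and ${\cal B}$ hold, and let $\vt^*_\eps$ be either
the MLE $\hat\vt_\eps$ or the BE $\tilde\vt_\eps$. Then $\vt^*_\eps$ is
consistent, and for all $\vt_0\in\Theta$ and $p>0$
\begin{gather*}
\sqrt{\frac{\psi_\eps}{\eps}}\,(\vt^*_\eps-\vt_0)\Longrightarrow
\zeta\sim{\cal N}\left(0,\II(\vt_0)^{-1}\right),\\
\left(\frac{\psi_\eps}{\eps}\right)^{p/2}\Ex_{\vt_0}|\vt^*_\eps-\vt_0|^p
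\longrightarrow\Ex|\zeta|^p .
\end{gather*}
The moments converge uniformly on compact subsets of $\Theta$. The bound
\eqref{HL} holds and $\vt^*_\eps$ is asymptotically efficient.
\end{theorem}

\begin{proof}
To get uniformity at no extra cost, we let $\eps\to0$ along a sequence and allow
the true value to move: $\vt_0=\vt_0(\eps)\to\vt_*\in\Theta$. We write
$\II=\II(\vt_*)$, $\Pb=\Pb_{\vt_0}$, $\Ex=\Ex_{\vt_0}$, and take $\eps$ small
enough whenever necessary. The subscript $0$ on $c,s,k,\mu$ means evaluation at
$\vt_0$. The constants $C$ do not depend on $\eps$, $\vt$ or the time variables.

Put $|g|_1=|g|+|\dot g|$, so that $|gh|_1\le|g|_1|h|_1$. By conditions
${\cal A}$, the quantities $|c|_1,|s|_1,|s'|_1$ are bounded and $s\ge2\kappa$
for some $\kappa>0$. For $0\le r\le t\le T$ define
\begin{align*}
x=n(t-r),\qquad \omega(r)=e^{-2\kappa nr}+\frac1n,\qquad
\Phi(t,r)=\exp\int_r^t(c-nk)\,\dd\tau .
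\end{align*}
The function $\omega$ is decreasing, $\omega\le2$ and
$n\int_0^T\omega\,\dd r\le C$.

\begin{lemma}
\label{L1}
For all $\vt\in\Theta$ and $0\le r\le t\le T$,
\begin{align*}
|k(r)-s(r)|_1\le C\omega(r),\qquad
\bigl|\Phi(t,r)-e^{-s(r)x}\bigr|_1\le C\omega(r)e^{-\kappa x}.
\end{align*}
\end{lemma}

\begin{proof}
By \eqref{KB}, the difference $z=k-s$ and its derivative in $\vt$ satisfy
\begin{align*}
z'&=\bigl(2c-n(k+s)\bigr)z+2cs-s', & z(0)&=-s(0),\\
\dot z'&=2(c-nk)\dot z-2n\dot sz+2\dot ck+2c\dot s-\dot s', &
\dot z(0)&=-\dot s(0).
\end{align*}
Regard the first equation as linear in $z$. Since $k+s\ge2\kappa$, variation of
constants gives $|z|\le C\omega$. Hence $n\int_0^T|k-s|\,\dd t\le C$, and so
$\Phi(t,r)\le Ce^{-2\kappa x}$. In the second equation the fundamental solution
is $\Phi^2$ and the free term is bounded by $Cn\omega$. Using
$\omega(r)\le e^{2\kappa x}\omega(t)$, we get
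\begin{align*}
|\dot z(t)|\le Ce^{-4\kappa nt}
+C\int_0^te^{-4\kappa n(t-r)}n\omega(r)\,\dd r\le C\omega(t).
\end{align*}

Next, $\Phi(t,r)=e^{-s(r)x+Q}$, where
$Q=\int_r^t\{c(\tau)-n(k(\tau)-s(r))\}\,\dd\tau$. For $r\le\tau\le t$ we have
$|k(\tau)-s(r)|_1\le C\omega(r)+Cx/n$, and therefore
$|Q|_1\le C(1+x)^2\omega(r)$. Both $\Phi$ and $e^{-s(r)x}$ are at most
$Ce^{-2\kappa x}$. By the mean value theorem, $F=\Phi-e^{-s(r)x}$ satisfies
$|F|\le C|Q|e^{-2\kappa x}$. Since $\dot F=\dot Q\Phi-\dot s(r)xF$, it follows
that $|F|_1\le C(1+x)^3\omega(r)e^{-2\kappa x}\le C\omega(r)e^{-\kappa x}$.
\end{proof}

We identify a kernel $A\in L^2([0,T]^2)$ with its integral operator. Its $L^2$
norm is $\|A\|$, its operator norm is $\|A\|_\op$ and its adjoint is $A^*$.
Recall that $\|A^*B\|\le\|A\|_\op\|B\|$. Kernels defined only for $r\le t$ are
extended by zero. The next lemma compares the difference of two filters with the
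kernel
\begin{align*}
K^\circ_\vt(t,r)=n\bigl(s(r)-s_0(r)\bigr)e^{-s(r)x},\qquad r\le t .
\end{align*}

\begin{lemma}
\label{L2}
We have $\mu(\vt,t)-\mu(\vt_0,t)=\int_0^tK_\vt(t,r)\,\dd\bar W_r$ with a
deterministic kernel $K_\vt$. It vanishes at $\vt=\vt_0$, is continuously
differentiable in $\vt$ as an element of $L^2$, and satisfies
\begin{align}
\label{K}
\|\dot K_\vt-\dot K^\circ_\vt\|\le C,\qquad
\|\dot K_\vt\|\le C\sqrt n,\qquad \|\dot K_\vt\|_\op\le C .
\end{align}
\end{lemma}

\begin{proof}
Let $D=\mu-\mu_0$. By \eqref{KB},
\begin{align*}
\dd\mu_0&=c_0\mu_0\,\dd t+nk_0\,\dd\bar W_t,\\
\dd D&=(c-nk)D\,\dd t+(c-c_0)\mu_0\,\dd t+n(k-k_0)\,\dd\bar W_t .
\end{align*}
Solving this triangular linear system gives the representation, with
\begin{align*}
K_\vt(t,r)=n(k-k_0)(r)\,\Phi(t,r)
+nk_0(r)\int_r^t\Phi(t,\tau)(c-c_0)(\tau)\,e^{\int_r^\tau c_0}\,\dd\tau .
\end{align*}
Lemma \ref{L1} implies $|\Phi(t,\tau)|_1\le Ce^{-\kappa n(t-\tau)}$, so the
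second term is bounded in $|\cdot|_1$. By the same lemma, the first term differs
from $K^\circ_\vt$ by at most $Cn\omega(r)e^{-\kappa x}$ in $|\cdot|_1$. Thus
\begin{align*}
|\dot K_\vt-\dot K^\circ_\vt|\le C+Cn\omega(r)e^{-\kappa x},\qquad
|\dot K_\vt|\le C+Cne^{-\kappa x}.
\end{align*}
Squaring and integrating, first in $t$, gives the first two bounds in \eqref{K}.
The integrals of $|\dot K_\vt|$ in $t$ alone and in $r$ alone are bounded, which
gives the third (Schur's test). Differentiability in $L^2$ and continuity of the
derivative follow by dominated convergence.
\end{proof}

Now introduce the normalized likelihood ratio
\begin{align*}
Z_\eps(u)=\frac{L(\vt_u,X^T)}{L(\vt_0,X^T)},\qquad
\vt_u=\vt_0+\frac u{\sqrt n},\qquad u\in\UU_\eps=\sqrt n\,(\Theta-\vt_0).
\end{align*}

\begin{lemma}
\label{L3}
With probability one, for all $u$ in the closure of $\UU_\eps$,
\begin{align}
\label{Z}
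\ln Z_\eps(u)=u\Delta_\eps-H_\eps(u)+R_\eps(u),\qquad
|R_\eps(u)|\le\rho_\eps(1+|u|)^{3/2},
\end{align}
where
\begin{itemize}
\item[(a)] $\Ex\rho_\eps^p\to0$ and $\Ex|\Delta_\eps|^p\le C_p$ for every
$p\ge2$;
\item[(b)] $\Delta_\eps\Longrightarrow{\cal N}(0,\II)$;
\item[(c)] $H_\eps$ is deterministic, $H_\eps(u)\to\II u^2/2$ locally uniformly,
and $\kappa_1u^2\le H_\eps(u)\le Cu^2$ with a constant $\kappa_1>0$.
\end{itemize}
\end{lemma}

\begin{proof}
We first recall the elementary properties of the double Wiener integral
\begin{align*}
J(A)=\int_0^T\!\!\int_0^t\bigl(A(t,r)+A(r,t)\bigr)\,\dd\bar W_r\,\dd\bar W_t .
\end{align*}
It is a bounded linear map from $L^2([0,T]^2)$ to $L^2(\Pb)$, and
$J(A^*)=J(A)$. It\^o's formula gives
$J(g\otimes g)=(\int g\,\dd\bar W)^2-\int g^2\,\dd t$. Expanding $(A+A^*)/2$ in
its eigenfunctions, we find
\begin{align}
\label{chi}
J(A)=\sum_j\lambda_j(\eta_j^2-1),\qquad \sum_j\lambda_j^2\le\|A\|^2,\qquad
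|\lambda_j|\le\|A\|_\op,
\end{align}
with independent standard normal $\eta_j$. Since
$\Ex e^{y(\eta_j^2-1)}\le e^{2y^2}$ for $|y|\le\frac14$, we have
$\Ex e^{\pm J(A)/4}\le e^{1/8}$ when $\|A\|=1$. Hence
\begin{align}
\label{mom}
\Ex|J(A)|^p\le C_p\|A\|^p .
\end{align}

Let $D=\mu-\mu_0$ and $K=K_\vt$ be taken at $\vt=\vt_u$. Apply the formula for
$J(g\otimes g)$ to $g=K(t,\cdot)$ and integrate in $t$. This gives
$\int_0^TD^2\,\dd t=J(K^*K)+\|K\|^2$, and therefore
\begin{align*}
\ln Z_\eps(u)=\int_0^TD\,\dd\bar W_t-\frac12\int_0^TD^2\,\dd t
=J\Bigl(K-\frac12K^*K\Bigr)-\frac12\|K\|^2 .
\end{align*}
Put $H_\eps(u)=\frac12\|K_{\vt_u}\|^2$. The random term has the continuous mean
square derivative
\begin{align*}
\Delta_\eps(u)=n^{-1/2}J\bigl(\dot K_{\vt_u}-K_{\vt_u}^*\dot K_{\vt_u}\bigr),
\end{align*}
of which we take a measurable version. So for each $u$, almost surely,
\begin{align}
\label{int}
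\ln Z_\eps(u)=\int_0^u\Delta_\eps(v)\,\dd v-H_\eps(u).
\end{align}
Integrating \eqref{K} from $\vt_0$ to $\vt$ gives
$\|K_\vt\|_\op\le C|\vt-\vt_0|$, and also
\begin{align}
\label{K2}
\|K_\vt-K^\circ_\vt\|\le C|\vt-\vt_0|,\qquad
n^{-1/2}\|K_\vt^*\dot K_\vt\|\le C|\vt-\vt_0| .
\end{align}
Since $\Theta$ is bounded, \eqref{K}, \eqref{mom} and \eqref{K2} show that
\begin{align}
\label{sc}
\Ex|\Delta_\eps(v)|^p\le C_p\qquad\text{for all }v\in\UU_\eps .
\end{align}
In particular, the right side of \eqref{int} is almost surely continuous up to
the endpoints of $\UU_\eps$. It is the continuous version of $\ln Z_\eps$, and
for this version \eqref{int} holds for all $u$ at once. Now \eqref{Z} is just
the Cauchy--Schwarz inequality, with
\begin{align*}
\Delta_\eps=\Delta_\eps(0),\qquad
\rho_\eps^2=\int_{\UU_\eps}
\frac{(\Delta_\eps(v)-\Delta_\eps)^2}{(1+|v|)^2}\,\dd v .
\end{align*}

(a) We have $\dot K^\circ_\vt=n\dot s\,(1-(s-s_0)x)e^{-sx}$, with all functions
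taken at time $r$. Let $B(t,r)=\sqrt n\,\dot s(\vt_*,r)e^{-s(\vt_*,r)x}$ for
$r\le t$. Fix $v$, so that $\vt_v\to\vt_*$. Changing the variable $t$ to $x$, we
get by dominated convergence
\begin{align}
\label{B}
\|n^{-1/2}\dot K^\circ_{\vt_v}-B\|\to0,\qquad
\|B\|^2\to\int_0^T\!\!\int_0^\infty
\dot s(\vt_*,r)^2e^{-2s(\vt_*,r)x}\,\dd x\,\dd r=\II .
\end{align}
By \eqref{K}, we may replace $K^\circ$ by $K$ here. Together with \eqref{mom}
and \eqref{K2}, this gives $\Ex|\Delta_\eps(v)-\Delta_\eps|^p\to0$. Then
Minkowski's inequality, \eqref{sc} and dominated convergence yield
\begin{align*}
(\Ex\rho_\eps^p)^{2/p}\le\int_{\UU_\eps}
\frac{(\Ex|\Delta_\eps(v)-\Delta_\eps|^p)^{2/p}}{(1+|v|)^2}\,\dd v
\longrightarrow0 .
\end{align*}

(b) By the It\^o isometry and \eqref{B}, the variable
$\Delta_\eps=J(n^{-1/2}\dot K_{\vt_0})$ has variance
$n^{-1}\|\dot K_{\vt_0}\|^2\to\II$. By \eqref{K}, its series \eqref{chi}
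satisfies $\sum_j\lambda_j^4\le C/n$. So Lyapunov's central limit theorem
applies.

(c) Integration in $t$ gives
\begin{align*}
\frac12\|K^\circ_\vt\|^2
=n\int_0^T\frac{(s-s_0)^2}{4s}\bigl(1-e^{-2ns(T-r)}\bigr)\dd r
=nG(\vt,\vt_0)+O\bigl((\vt-\vt_0)^2\bigr).
\end{align*}
Put $g(\vt)=G(\vt,\vt_0)/(\vt-\vt_0)^2$, which is bounded. By \eqref{K2},
uniformly in $u\ne0$,
\begin{align*}
\sqrt{H_\eps(u)}=|u|\Bigl(\sqrt{g(\vt_u)}+O(n^{-1/2})\Bigr).
\end{align*}
Since $\dot s$ is continuous, $g(\vt)\to\II/2$ when $\vt$ and $\vt_0$ both tend
to $\vt_*$. This proves the convergence of $H_\eps$. By ${\cal B}_1$ it also
shows that $g\ge\II/4>0$ on some fixed interval $|\vt-\vt_*|\le\nu$. Outside
this interval,
$(\beta-\alpha)^2g(\vt)\ge G(\vt,\vt_*)-C|\vt_0-\vt_*|$, which stays away from
zero by ${\cal B}_2$.
\end{proof}

The theorem now follows from \eqref{Z}. The normalized errors are
\begin{align*}
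\hat u_\eps=\sqrt n(\hat\vt_\eps-\vt_0)\in\arg\max Z_\eps,\qquad
\tilde u_\eps=\sqrt n(\tilde\vt_\eps-\vt_0)
=\frac{\int uZ_\eps w_\eps\,\dd u}{\int Z_\eps w_\eps\,\dd u},
\end{align*}
where $w_\eps(u)=\pi(\vt_u)$, and $w_\eps,Z_\eps$ are extended by zero to the
real line. For every $q>0$,
\begin{align}
\label{w}
\int|w_\eps(u)-\pi(\vt_*)|\,e^{-qu^2}\dd u\longrightarrow0 .
\end{align}
Indeed, dominated convergence applies on $|u|\le n^{1/4}$, and the rest of the
integral tends to zero because $\int w_\eps\,\dd u=\sqrt n$.

{\it Moments.} Let $N=1+|\Delta_\eps|+\rho_\eps$. By Young's inequality,
\begin{align*}
|u\Delta_\eps+R_\eps(u)|\le N(1+|u|)^{3/2}\le\frac{\kappa_1}2u^2+CN^4 .
\end{align*}
Hence, on the closure of $\UU_\eps$,
\begin{align}
\label{two}
-CN^4-Cu^2\le\ln Z_\eps(u)\le CN^4-\frac{\kappa_1}2u^2 .
\end{align}
Since $\ln Z_\eps(\hat u_\eps)\ge\ln Z_\eps(0)=0$, we get
$\hat u_\eps^2\le CN^4$. For the BE, Jensen's inequality and \eqref{two} give
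\begin{align*}
e^{\kappa_1\tilde u_\eps^2/4}
\le\frac{\int e^{\kappa_1u^2/4}Z_\eps w_\eps\,\dd u}{\int Z_\eps w_\eps\,\dd u}
\le e^{2CN^4}\,\frac{\int e^{-\kappa_1u^2/4}w_\eps\,\dd u}
{\int e^{-Cu^2}w_\eps\,\dd u}.
\end{align*}
The last ratio is bounded by \eqref{w}, so $\tilde u_\eps^2\le CN^4$ as well. By
Lemma \ref{L3}(a), all moments of $\hat u_\eps$ and $\tilde u_\eps$ are bounded.

{\it Limit law.} Consider any subsequence of $\eps$ and any outcomes, one for
each $\eps$ and satisfying \eqref{Z}, along which $\Delta_\eps\to d$ and
$\rho_\eps\to0$. Along them $Z_\eps(u)\to\exp(ud-\II u^2/2)$ locally uniformly,
and \eqref{two} provides a fixed Gaussian majorant. The limit is proportional to
a normal density with mode and mean $d/\II$. So $\hat u_\eps\to d/\II$, and by
\eqref{w} and dominated convergence $\tilde u_\eps\to d/\II$.

Choose numbers $\bar\rho_\eps\to0$ with $\Pb(\rho_\eps>\bar\rho_\eps)\to0$, and
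fix $M>0$. Every bounded sequence has a convergent subsequence, so the preceding
paragraph shows that
\begin{align*}
|\hat u_\eps-\Delta_\eps/\II|+|\tilde u_\eps-\Delta_\eps/\II|\longrightarrow0
\end{align*}
uniformly on the events $\{|\Delta_\eps|\le M,\ \rho_\eps\le\bar\rho_\eps\}$,
null sets excluded. As $\Delta_\eps$ is tight and $M$ is arbitrary, this
convergence holds in probability. By Lemma \ref{L3}(b), $\hat u_\eps$ and
$\tilde u_\eps$ converge in law to ${\cal N}(0,\II^{-1})$. Their moments
converge by uniform integrability, and consistency follows.

{\it Efficiency.} The sequence $\vt_0(\eps)\to\vt_*$ was arbitrary and
$\II(\cdot)$ is continuous. Hence the moments converge uniformly on compact
subsets of $\Theta$. For fixed $\vt_0$ and small $\nu$ this gives
\begin{align*}
\lim_{\eps\to0}\sup_{|\vt-\vt_0|\le\nu}n\,\Ex_\vt|\vt^*_\eps-\vt|^2
=\sup_{|\vt-\vt_0|\le\nu}\II(\vt)^{-1},
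\end{align*}
and the right side tends to $\II(\vt_0)^{-1}$ as $\nu\to0$.

It remains to prove \eqref{HL}, for which we use the classical comparison with a
Bayes risk (cf.\ \cite{IH81}, Chapter I). Conditions ${\cal A},{\cal B}$ remain
true on $\Theta_\nu=(\vt_0-\nu,\vt_0+\nu)$. So what we have proved applies to
the BE $\tilde\vt_{\eps,\nu}$ for the uniform prior on $\Theta_\nu$. The
posterior mean minimizes the average quadratic risk, whence
\begin{align*}
\sup_{|\vt-\vt_0|\le\nu}n\,\Ex_\vt|\bar\vt_\eps-\vt|^2
\ge\frac1{2\nu}\int_{\Theta_\nu}n\,\Ex_\vt|\tilde\vt_{\eps,\nu}-\vt|^2\,\dd\vt .
\end{align*}
By Fatou's lemma, the lower limit of the right side is at least
$\frac1{2\nu}\int_{\Theta_\nu}\II(\vt)^{-1}\dd\vt$. Letting $\nu\to0$ completes
the proof.
\end{proof}

\section{Discussions}

Three things make the argument short. The first is to work with $fm$ instead of
$m$. In \cite{Kut20} the leading terms of $\dot fm$ and $f\dot m$ cancel, and a
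second order stochastic expansion is needed to see what is left. In Lemma
\ref{L2} these terms never appear. The second is that all approximations are
made on deterministic kernels, over the whole of $[0,T]$. The averaging over
time, which in \cite{Kut20} rests on a moment estimate from \cite{Kut19}, is
reduced to the inequality $\|K^*\dot K\|\le\|K\|_\op\|\dot K\|$. The third is
that the bound \eqref{sc} on the centered score holds on all of $\UU_\eps$. One
application of the Cauchy--Schwarz inequality then does the work of the large
deviation lemma, the Hellinger lemma and the theorems of \cite{IH81}.

The two intensities enter \eqref{KB} only through their ratio. The reason is
that $(X/\psi_\eps,Y/\psi_\eps)$ solves \eqref{X}, \eqref{Y} with intensities
$\eps/\psi_\eps$ and $1$. Thus for $Y_0=0$ the model of \cite{Kut20} is a
rescaling of the model of \cite{Kut19}, and Theorem \ref{T1} covers both without
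using either. This also explains why more state noise gives smaller errors:
multiplying $\psi_\eps$ by a factor gives the same experiment as dividing $\eps$
by that factor.

In particular, nothing changes at $\delta=\frac13$. For $\psi_\eps=\eps^\delta$
the errors are of order $\eps^{(1-\delta)/2}$ throughout $0\le\delta<1$. The
faster rate $\eps^\delta$, tentatively suggested in \cite{Kut20}, Section 3, for
$\frac13<\delta<1$, is excluded by \eqref{HL} when $Y_0=0$.

{\sl Remark.} Like Theorem 1 of \cite{Kut20}, our result concerns the initial
value $Y_0=0$. For $Y_0\ne0$ the process $D$ in Lemma \ref{L2} has in general a
nonzero mean, which carries additional information about $\vt$. We make no claim
about that case.

\end{document}
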